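\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Sharp Threshold for the Lavrentiev Phenomenon in Variational Problems with a Combined Caputo Derivative of Variable Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variational problems with a combined Caputo derivative whose two orders depend on the current time and have modulus of continuity $O(1/\log^2 r)$. We prove that absolutely continuous curves with continuous combined derivative can be approximated, in the natural norm, by curves that are smooth in the open interval, provided that at each interior point where the orders coincide their crossing rate on this scale is below an explicit constant. The constant is optimal for all positive weights and every common value of the orders. At the critical rate we construct orders for which the approximation fails, integration by parts fails for an integrable momentum, and a fixed-time problem with an analytic, uniformly convex Lagrangian of superpolynomial growth has a Lavrentiev gap.

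\medskip
\noindent\textbf{Keywords:} fractional calculus of variations; combined Caputo derivative; variable fractional order; Lavrentiev phenomenon.

\smallskip
\noindent\textbf{AMS Subject Classification:} 26A33; 49J45; 49K05.
\end{abstract}


\section{Introduction}

A combined Caputo derivative is a weighted sum of a left and a right Caputo derivative \cite{MT}. Tavares, Almeida and Torres \cite{TAT} let the two orders be continuous functions, and derived Euler--Lagrange equations and transversality conditions for the functional
\begin{equation}\label{J}
\J(x,T)=\int_a^T L\left(t,x(t),{}^CD_\gamma^{\alpha,\beta}x(t)\right)dt+\phi(T,x(T)).
\end{equation}
The theory is developed further in \cite{book}. Its admissible curves and variations are of class $C^1$, although neither the functional nor the norm that defines local minimizers requires this much. Both make sense for every absolutely continuous curve whose combined derivative is continuous. We ask how far the theory extends to this larger class. Do smooth curves give the right infimum, and does the integration by parts behind the Euler--Lagrange equation account for all variations? A strict inequality between the two infima is known as a Lavrentiev gap.

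We treat orders that depend on the current time, as in the examples of \cite{TAT}, and that have modulus of continuity $O(1/\log^2r)$. The obstruction comes from a feature of the combined derivative: the left order $\alpha$ and the right order $\beta$ may cross. Put $\delta=\beta-\alpha$. At an interior point $c$ with $\alpha(c)=\beta(c)=m$, we compare the \emph{crossing rate}
\begin{equation}\label{rate}
\lambda(c)=\limsup_{t,\tau\to c,\ \tau<t}\ \bigl(\delta(t)-\delta(\tau)\bigr)\log^2(t-\tau)
\end{equation}
with the following constant, which depends on $m$ and on the weights $\gamma_1,\gamma_2>0$:
\begin{equation}\label{crit}
\lambda^*(\gamma,m)=\frac{2\pi\,(\gamma_1^2+2\gamma_1\gamma_2\cos\pi m+\gamma_2^2)}{\gamma_1\gamma_2\sin\pi m}.
\end{equation}
If $\lambda(c)<\lambda^*$ at all such points, then the curves that are smooth in $(a,b)$ are dense, and no continuous Lagrangian has a gap with respect to them. For every $\gamma$ and $m$, there are orders with a single crossing and $\lambda(c)=\lambda^*$ for which both conclusions are false, the gap occurring with $T=b$.

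Let us compare this with earlier work. For local integrands of variable exponent, log-H\"older continuity of the exponent excludes a gap \cite{Zhikov}; see also \cite{BDS}. For nonlocal double phase energies, examples of gaps were found in \cite{Balci}, and sharp conditions for their absence in \cite{sharp}. In these works the gap comes from a growth exponent that changes with the position. The growth of our Lagrangians is the same at all times. Two-sided Caputo operators are also related to jump processes \cite{HK}. For symmetric stable-like processes, Dini continuity of the index gives uniqueness in law \cite{Bass}. Nonsymmetric kernels whose principal part has one variable index are treated in \cite{Jin,KKS}, and a sharp square-Dini condition for the coefficients of operators of constant order is given in \cite{DJK}. The orders in our examples are both log-H\"older and Dini continuous, so neither condition suffices for the present question. We know of no earlier result that identifies the scale $1/\log^2r$ or the constant \eqref{crit} for two crossing orders.

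Several ingredients of the proofs are classical. The approximation follows the schemes of Friedrichs \cite{Fr} and of Meyers and Serrin \cite{MS}. Reducing a borderline regularity question to a dynamical system in the variable $\log(1/r)$ is an idea used for second order elliptic equations by Maz'ya and McOwen \cite{MM}. The blow-up of the functional along smooth approximations is an analogue of the repulsion property of Ball and Mizel \cite{BM}.

The text proceeds as follows. Section~\ref{sec:FC} introduces the operators and computes the error made by freezing the orders at a point (Theorem~\ref{thm:freeze}). In Section~\ref{sec:main} we state the problem and prove the approximation result (Theorem~\ref{thm:dense}). Section~\ref{sec:cases} discusses particular cases, and explains why the Lagrangians in our examples grow so fast. The examples showing that \eqref{crit} cannot be improved are in Section~\ref{sec:ex} (Theorem~\ref{thm:gap}).


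\section{Fractional operators of variable order}
\label{sec:FC}

Throughout, $\gamma=(\gamma_1,\gamma_2)\in(0,1]^2$, and the orders $\alpha,\beta:[a,b]\to(0,1)$ satisfy, for some $\Lambda<\infty$,
\begin{equation}\label{mod}
|\alpha(t)-\alpha(\tau)|+|\beta(t)-\beta(\tau)|\le\frac{\Lambda}{\log^2|t-\tau|},\qquad 0<|t-\tau|<1.
\end{equation}
Orders and curves given on $[a,b]$ are extended continuously to $\R$ by constants. This preserves \eqref{mod}. We write $y_\pm^{\,s}$ for the function equal to $|y|^s$ if $\pm y>0$ and to zero otherwise.

\begin{definition}
For $c\in\R$ and an absolutely continuous function $x$ with $x'\in L^1(\R)$, the derivative with \emph{orders frozen at $c$} is
$$
A_cx=k_c*x',\qquad k_c(y)=\frac{\gamma_1\,y_+^{-\alpha(c)}}{\Gamma(1-\alpha(c))}-\frac{\gamma_2\,y_-^{-\beta(c)}}{\Gamma(1-\beta(c))}.
$$
The \emph{combined Caputo derivative of variable order} is ${}^CD_\gamma^{\alpha,\beta}x(t)=(A_tx)(t)$. We abbreviate it to $Ax(t)$.
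\end{definition}

This is the operator of \cite{TAT} with $\alpha(t,\tau)=\alpha(t)$ and $\beta(t,\tau)=\beta(\tau)$.

Fix $0<m_1<m_2<1$ such that both orders take values in the open interval $(m_1,m_2)$. Fix $q\in(1,2]$ with $\theta:=1/q-m_2>0$, and put $p=q/(q-1)$. Finally, fix an even integer $M\ge4$ with $M\theta\ge1$, and put $N=(2M+1)/\theta$. Unless otherwise stated, constants $C$ depend only on these numbers, the interval, the weights, the orders and fixed cut-off functions. We use an even function $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and an even mollifier $0\le\eta\in C_c^\infty(-1,1)$, with $\eta_\epsilon=\epsilon^{-1}\eta(\cdot/\epsilon)$.

On bounded sets $|k_c(y)|\le C|y|^{-m_2}$. Hence, for $x\in AC[a,b]$, the integral defining $Ax$ converges absolutely almost everywhere, and
\begin{equation}\label{young}
\|Ax\|_{L^q(a,b)}\le C\|x'\|_1 .
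\end{equation}
At points of absolute convergence, Fubini's theorem gives the Marchaud form
\begin{equation}\label{march}
A_cx(t)=\int_\R\bigl(x(t)-x(t+h)\bigr)\nu_c(h)\,dh,\qquad
\nu_c(h)=\frac{\gamma_1\alpha(c)\,h_-^{-1-\alpha(c)}}{\Gamma(1-\alpha(c))}+\frac{\gamma_2\beta(c)\,h_+^{-1-\beta(c)}}{\Gamma(1-\beta(c))}.
\end{equation}
We have $\nu_c\le C\bar\nu$, where $\bar\nu(h)=\max\{|h|^{-1-m_1},|h|^{-1-m_2}\}$. In particular, $Ax$ is continuous on every open set where $x$ is locally Lipschitz. For $\zeta\in C_c^\infty(a,b)$,
\begin{equation}\label{prod}
A(\zeta x)(t)=\zeta(t)Ax(t)+\int_\R\bigl(\zeta(t)-\zeta(t+h)\bigr)x(t+h)\nu_t(h)\,dh .
\end{equation}
Since $\min\{1,|h|\}\bar\nu(h)\in L^1\cap L^q$, the last integral is continuous in $t$ and bounded by $C_\zeta(\|x\|_{L^p(a,b)}+|x(a)|+|x(b)|)$.

In the rest of this section, $c\in[a,b]$, $n\ge2$ is an integer, and $x\in W^{1,1}(\R)$ is supported in $[a-1,b+1]$. Put $f=A_cx$. Young's inequality near the support, and \eqref{march} away from it, give $\|f\|_1+\|f\|_q\le C\|x'\|_1$. On the Fourier side,
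$$
\hat f=\sigma_c\hat x,\qquad \sigma_c(\xi)=\gamma_1(i\xi)^{\alpha(c)}+\gamma_2(-i\xi)^{\beta(c)}.
$$
We write $Q(D)$ for the Fourier multiplier with symbol $Q$, and set
$$
B_j=(c-e^{-j},c+e^{-j}),\qquad U_j=B_j\setminus B_{j+1},\qquad \av{u}{E}=\Bigl(\frac1{|E|}\int_E|u|^q\Bigr)^{1/q},
$$
$$
F_0=\|x\|_1+\|f\|_q,\qquad F_j=\av{f}{B_j}\quad(j\ge1),\qquad F_j^*=\max_{0\le i\le j}F_i .
$$
We first show that frequencies above $\Xi=e^{Nn}$ are negligible on $B_n$. Let
$$
R_n=(A_c-A)\bigl(x-\chi(D/\Xi)x\bigr).
$$

\begin{lemma}\label{lem:high}
\textup{(i)} We have $\av{R_n}{B_n}\le Ce^{-n}\|x'\|_1$.

\textup{(ii)} Suppose that $c=0$, $x\in C^1(\R\setminus\{0\})$, $\|x\|_1\le\Theta$, and $|x(\tau)/\tau|+|x'(\tau)|\le\Theta|\tau|^{-2M}$ for $0<|\tau|\le1$. Then $|R_n|\le C\Theta e^{-n}$ on $U_n$.
\end{lemma}

\begin{proof}
For any $z\in\R$ we have $A_z(x-\chi(D/\Xi)x)=k_z^\Xi*x'$, where $k_z^\Xi=k_z-\chi(D/\Xi)k_z$. Uniformly in $z$,
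$$
|\partial_y^jk_z^\Xi(y)|\le C|y|^{-m_2-j}(1+\Xi|y|)^{-2},\qquad j=0,1.
$$
To see this, rescale each of the two homogeneous terms of $k_z$ to $\Xi=1$. For $|y|\le1$, the smoothed term and its derivative are bounded. For $|y|\ge1$, the difference and its derivative decay faster than any power by Taylor's formula, because the kernel of $\chi(D)$ is a Schwartz function with integral one and vanishing higher moments.

For $j=0$, the majorant has $L^q$ norm $C\Xi^{-\theta}$ and $L^1$ norm $C\Xi^{m_2-1}\le C\Xi^{-\theta}$, and $\Xi^{-\theta}=e^{-(2M+1)n}$. Young's inequality gives (i). For (ii), let $t\in U_n$ and $\zeta(\tau)=\chi(4(\tau-t)/|t|)$. The contribution of $\zeta x$ is at most $C\Xi^{-\theta}\Theta e^{2Mn}$. That of $(1-\zeta)x$ is at most $C\Xi^{-2}e^{4n}\Theta$, after moving the derivative onto the kernel.
\end{proof}

The main term of the freezing error comes from the relative weight of the right derivative in the symbol. At the frequency $\xi=e^\ell$, this weight is
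$$
w(\ell)=\frac{\gamma_2(-i\xi)^{\beta(c)}}{\sigma_c(\xi)}=\frac{\rho}{\rho+e^{i\vartheta}},\qquad
\rho=\frac{\gamma_2}{\gamma_1}e^{\delta(c)\ell},\quad \vartheta=\frac\pi2\bigl(\alpha(c)+\beta(c)\bigr).
$$
Put
$$
H_c(\ell)=-\im w(\ell)=\frac{\rho\sin\vartheta}{1+2\rho\cos\vartheta+\rho^2}.
$$
Since $|\rho+e^{i\vartheta}|\ge(1+\rho)/C$ and $w'=\delta(c)w(1-w)$, we have, for $\ell\ge0$,
\begin{equation}\label{w}
|w|\le C,\qquad |w'|+|w''|\le C|\delta(c)|e^{-|\delta(c)|\ell}\le\frac{C}{1+\ell},\qquad 0<H_c(\ell)\le Ce^{-|\delta(c)|\ell}.
\end{equation}
If $\alpha(c)=\beta(c)=m$, then $H_c$ is the constant $2\pi/\lambda^*(\gamma,m)$. Define
\begin{align*}
Y_j&=\frac1\pi\int_0^j\ell H_c(\ell)\bigl[f(c+e^{-\ell})-f(c-e^{-\ell})\bigr]d\ell,\\
\kappa_n&=\frac1\pi\int_n^{n+1}\ell H_c(\ell)\bigl[\delta(c+e^{-\ell})-\delta(c-e^{-\ell})\bigr]d\ell .
\end{align*}
Then $|\kappa_n|\le C/n$ by \eqref{mod}. The definitions and H\"older's inequality give, for every constant $z$,
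\begin{equation}\label{rec}
|Y_{n+1}-(1+\kappa_n)Y_n|\le Cn\,\av{f-z-(\delta-\delta(c))Y_n}{U_n}.
\end{equation}

For $t\in B_n$, let $K_t$ be the convolution kernel of the multiplier
$$
Q_t(\xi)=\Bigl(\frac{\sigma_t(\xi)}{\sigma_c(\xi)}-1\Bigr)\bigl(\chi(\xi/\Xi)-\chi(\xi)\bigr),
$$
and put $V_n(t)=\bigl(Q_t(D)(1_{B_{n-1}}f)\bigr)(t)$. We shall use Mikhlin's theorem \cite{Gr}: the norm of $Q(D)$ on $L^q(\R)$ is at most $C_q\sup_{\xi\ne0}(|Q(\xi)|+|\xi Q'(\xi)|)$.

\begin{theorem}\label{thm:freeze}
At almost every $t\in B_n$, and at every $t\in B_n$ near which $x$ is $C^1$,
\begin{equation}\label{freeze}
f(t)=Ax(t)+\bigl(\delta(t)-\delta(c)\bigr)Y_n-V_n(t)+E_n(t)+R_n(t),
\end{equation}
where
\begin{equation}\label{err}
\av{V_n}{B_n}+\sup_{B_n}|E_n|\le\frac Cn\,F_{n-1}^*.
\end{equation}
Moreover, $|Q_t|\le C/n$, and $|K_t(y)|\le C/(n|y|)$ for $|y|\ge e^{-n-3}$. The constants do not depend on $x$, $c$ or $n$.
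\end{theorem}

\begin{proof}
Translate so that $c=0$. Let $t\in B_n$, and put $d_1=\alpha(t)-\alpha(0)$, $d_2=\beta(t)-\beta(0)$ and $d=d_2-d_1=\delta(t)-\delta(0)$. These numbers are $O(n^{-2})$. Splitting the frequencies, we have
\begin{equation}\label{split}
Ax(t)-f(t)=(A_t-A_0)\chi(D)x(t)+V_n(t)+\int_{\R\setminus B_{n-1}}K_t(t-\tau)f(\tau)\,d\tau-R_n(t).
\end{equation}
The first term on the right is $O(n^{-2}\|x\|_1)$, because $|\sigma_t-\sigma_0|\le Cn^{-2}$ on $[-2,2]$.

For $\xi=e^\ell$ with $0\le\ell\le Nn+1$, the function $\sigma_t/\sigma_0-1$ equals
$$
S(\ell)=(1-w)\bigl(e^{d_1(\ell+i\pi/2)}-1\bigr)+w\bigl(e^{d_2(\ell-i\pi/2)}-1\bigr).
$$
Its value at $-\xi$ is the complex conjugate. Expanding the exponentials, we write
$$
Q_t=\sum_{j\ge1}\frac{1}{j!}\bigl(d_1^jQ_{1,j}+d_2^jQ_{2,j}\bigr).
$$
The multipliers $Q_{i,j}$ do not depend on $t$, and by \eqref{w} and Mikhlin's theorem their norms on $L^q$ are at most $(Cn)^j$. Since $|d_i|\le\Lambda n^{-2}$ for all $t\in B_n$, summation gives $\av{V_n}{B_n}\le CF_{n-1}/n$.

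We turn to the kernel. By \eqref{w}, and since $(d_i\ell)^2=O(n^{-2})$,
$$
|S|\le Cn^{-2}(1+\ell),\qquad |S'|+|S''|\le Cn^{-2},\qquad \im S(\ell)=-d\,\ell H_0(\ell)+O(n^{-2}).
$$
Thus $|Q_t|\le C/n$, and $|\xi Q_t'|+|\xi^2Q_t''|$ is $O(n^{-2})$ for $0<\xi\le\Xi$ and $O(n^{-1})$ for $\Xi\le\xi\le2\Xi$. An integration by parts yields
$$
K_t(y)=\frac1\pi\operatorname{Re}\int_0^\infty e^{iy\xi}Q_t(\xi)\,d\xi=-\frac1{\pi y}\im\int_0^\infty e^{iy\xi}Q_t'(\xi)\,d\xi .
$$
Let $|y|\ge e^{-n-3}$ and $\xi_0=1/|y|$, so that $\xi_0/\Xi\le C/n$ and $\xi_0\le\Xi$. As $|e^{iy\xi}-1|\le\xi/\xi_0$, the part of the last integral over $(0,\xi_0)$ is $Q_t(\xi_0)+O(n^{-2})$. After another integration by parts, the rest is bounded by
$$
\xi_0|Q_t'(\xi_0)|+\xi_0\int_{\xi_0}^\infty|Q_t''|\,d\xi\le C\bigl(n^{-2}+n^{-1}\xi_0/\Xi\bigr)\le Cn^{-2}.
$$
Therefore
$$
K_t(y)=d\,P(y)+O\Bigl(\frac1{n^2|y|}\Bigr),\qquad P(y)=\frac{\ell H_0(\ell)}{\pi y},\quad \ell=\max\Bigl\{0,\log\frac1{|y|}\Bigr\}.
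$$
This includes the stated bound for $K_t$.

The function $P$ is odd, and $|P'(y)|\le C(1+\ell)/y^2$. For $\tau\notin B_{n-1}$, the distance $|t-\tau|$ is comparable to $|\tau|$, and so
$$
|K_t(t-\tau)+d\,P(\tau)|\le\frac C{n^2}\Bigl(\frac1{|\tau|}+\frac{ne^{-n}}{\tau^2}\Bigr).
$$
Multiply by $|f(\tau)|$ and integrate. The set $U_j$, for $0\le j\le n-2$, contributes at most $Cn^{-2}(1+ne^{j-n})F_j$. The set $|\tau|\ge1$ contributes at most $Cn^{-2}F_0$. The total is at most $CF_{n-1}^*/n$. Finally,
$$
\int_{\R\setminus B_{n-1}}Pf\,d\tau=Y_{n-1},\qquad |d|\,|Y_n-Y_{n-1}|\le CF_{n-1}/n .
$$
Hence the integral in \eqref{split} is $-d\,Y_n+O(F_{n-1}^*/n)$, which proves \eqref{freeze} and \eqref{err}.
\end{proof}


\section{Approximation by smooth curves}
\label{sec:main}

\begin{definition}
Let $\W$ be the space of all $x\in AC[a,b]$ such that $Ax$ agrees almost everywhere with a continuous function on $[a,b]$, again denoted by $Ax$. As in \cite{TAT}, we use the norm
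$$
\|x\|=\max_{[a,b]}|x|+\max_{[a,b]}|Ax|.
$$
Let $\Hs=\W\cap C^1(a,b)$, so that $C^1[a,b]\subset\Hs\subset\W$.
\end{definition}

The problem is to decide whether $\Hs$ is dense in $\W$. Smoothness up to the endpoints cannot be required, even for constant orders. Indeed, if $\alpha=\beta=m$ and $\gamma_1=\gamma_2$, then $A$ is a positive multiple of $(-\Delta)^{m/2}$, and it maps $(1-t^2)_+^{m/2}$ to a positive constant on $(-1,1)$ \cite{Getoor}. By \eqref{march}, however, every $y\in C^1[-1,1]$ has $Ay\le0$ at a point where it is minimal.

\begin{theorem}\label{thm:dense}
Let the orders satisfy \eqref{mod}, and suppose that
\begin{equation}\label{sub}
\lambda(c)<\lambda^*(\gamma,\alpha(c))\quad\text{at every } c\in(a,b)\text{ with }\alpha(c)=\beta(c).
\end{equation}
Then, for every $x\in\W$ and $\epsilon>0$, there is $y\in\W\cap C^\infty(a,b)$ with $y(a)=x(a)$, $y(b)=x(b)$ and $\|y-x\|<\epsilon$. If $x$ has compact support in $(a,b)$, one can take $y\in C_c^\infty(a,b)$. If $x$ is $C^1$ near $a$ and $b$, one can take instead $y\in C^1[a,b]$.
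\end{theorem}

\begin{proof}
Fix a compact interval $I\subset(a,b)$. We first claim that there are $\kappa\in(0,2)$ and $C$ such that
\begin{equation}\label{growth}
\prod_{j=i}^{n-1}|1+\kappa_j|\le C(n/i)^\kappa\qquad(c\in I,\ 2\le i\le n).
\end{equation}
Since $|\kappa_j|\le C/j$, it is enough to prove that $\sum_{j=i}^{n-1}\max\{\kappa_j,0\}\le\kappa\log(n/i)+C$. By compactness, we may restrict $c$ to a neighborhood of a point $c_0\in I$. If $\delta(c_0)\ne0$, the sum is bounded, by the last estimate in \eqref{w}.

If $\delta(c_0)=0$, condition \eqref{sub} lets us choose positive numbers $\lambda'>\lambda(c_0)$ and $H'>2\pi/\lambda^*(\gamma,\alpha(c_0))$ with $\kappa:=\lambda'H'/\pi<2$. There are $\ell_0,u_0>0$ such that, for all $c$ near $c_0$,
$$
\delta(c+e^{-\ell})-\delta(c-e^{-\ell})\le\lambda'\ell^{-2}\ \text{ if }\ell\ge\ell_0,\qquad
H_c(\ell)\le H'\ \text{ if }|\delta(c)|\ell\le u_0 .
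$$
Where both conditions on $\ell$ hold, the integrand defining $\kappa_j$, with its factor $1/\pi$, is at most $\kappa/\ell$. The range $\ell<\ell_0$ contributes a bounded amount. By \eqref{mod} and \eqref{w}, the range $|\delta(c)|\ell>u_0$ contributes at most $C\int_{u_0}^\infty e^{-u}u^{-1}du$. This proves \eqref{growth}.

Now let $x\in\W$ be supported in the interior of $I$. Then $g=Ax$ is bounded and uniformly continuous on $\R$, so that
$$
\Omega_n:=\sup_{|t-\tau|\le e^{-n}}|g(t)-g(\tau)|\to0.
$$
In the rest of the proof, constants may depend on $x$ and $I$, but not on $c\in I$ or $n$. Lemma~\ref{lem:high}(i) and Theorem~\ref{thm:freeze} give
\begin{equation}\label{one}
\av{f-g(c)-(\delta-\delta(c))Y_n}{B_n}\le\Omega_n+\frac Cn(1+F_{n-1}^*).
\end{equation}
Insert this in \eqref{rec}, with $z=g(c)$, and solve the recurrence using \eqref{growth} and $|Y_2|\le C$. We obtain
\begin{equation}\label{two}
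|Y_n|\le Cn^\kappa\Bigl(1+\sum_{j=2}^{n-1}j^{1-\kappa}\Bigl(\Omega_j+\frac{1+F_{j-1}^*}{j}\Bigr)\Bigr).
\end{equation}
Because $\kappa<2$, we have $n^{\kappa-2}\bigl(1+\sum_{j<n}j^{1-\kappa}(\Omega_j+1/j)\bigr)\to0$. Also $|\delta-\delta(c)|\le Cn^{-2}$ on $B_n$. So \eqref{one} and \eqref{two} give numbers $\epsilon_n\to0$, independent of $c\in I$, with
\begin{equation}\label{three}
\av{f-g(c)}{B_n}\le\epsilon_n(1+F_{n-1}^*).
\end{equation}
For all large $n$ this implies $F_n\le\|g\|_\infty+\frac12(1+F_{n-1}^*)$. For the remaining $n$ we have $F_n\le Ce^n$. By induction, $F_n^*$ is bounded uniformly in $n$ and $c$. Hence the left side of \eqref{three} tends to zero uniformly in $c\in I$.

Put $x_n=x*\eta_{e^{-n}}$. The frozen operator commutes with convolution, so
\begin{equation}\label{four}
|Ax_n(c)-g(c)|=|(A_cx)*\eta_{e^{-n}}(c)-g(c)|\le C\av{f-g(c)}{B_n}.
\end{equation}
Thus $Ax_n\to g$ uniformly on $I$. Outside $I$, uniform convergence follows from \eqref{march}, since the supports stay at a positive distance. We have shown that $x_n\to x$ in $\W$, and of course $x_n\to x$ in $W^{1,1}$.

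For general $x\in\W$, take a locally finite partition of unity $(\zeta_j)_{j\ge1}$ in $C_c^\infty(a,b)$. By \eqref{prod}, $\zeta_jx\in\W$. Choose $u_j\in C_c^\infty(a,b)$, with locally finite supports, such that
$$
\|u_j-\zeta_jx\|+\|(u_j-\zeta_jx)'\|_1<2^{-j}\epsilon .
$$
The series $y=x+\sum_j(u_j-\zeta_jx)$ converges in $W^{1,1}$, and by \eqref{young} we may apply $A$ term by term. So $y\in\W$, $\|y-x\|<\epsilon$, and $y$ has the boundary values of $x$. On $(a,b)$, $y=\sum_ju_j$ is smooth. If $x$ is $C^1$ near the endpoints, use a single cut-off $\zeta$ with $(1-\zeta)x\in C^1[a,b]$, and approximate only $\zeta x$.
\end{proof}

Next we state the variational consequences. For $y,z\in L^1(a,b)$, we write $A^*y=z$ if
\begin{equation}\label{ibp}
\int_a^b y(t)\,Au(t)\,dt=\int_a^b z(t)\,u(t)\,dt
\end{equation}
for all $u\in C_c^\infty(a,b)$. This is the weak form of the dual Riemann--Liouville derivative of \cite{TAT}. For $T=b$, the Euler--Lagrange equation obtained there reads $A^*\partial_3L=-\partial_2L$, and we refer to $y$ as a momentum.

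\begin{corollary}\label{cor}
Assume \eqref{mod} and \eqref{sub}.

\textup{(i)} For all continuous $L$ and $\phi$, the functional \eqref{J}, subject to $x(a)=x_a$, has the same infimum over $\Hs$ as over $\W$. This holds with $(T,x(T))$ free, or restricted to any given set.

\textup{(ii)} If $y,z\in L^1(a,b)$ and $A^*y=z$, then \eqref{ibp} holds for every $u\in\W$ with compact support in $(a,b)$.
\end{corollary}

\begin{proof}
The functional $\J(\cdot,T)$ and both sides of \eqref{ibp} are continuous on $\W$, so Theorem~\ref{thm:dense} applies. If $a<T<b$, the value at $T$ is restored by adding a small multiple of a fixed test function.
\end{proof}


\section{Particular cases}
\label{sec:cases}

We record three situations. Condition \eqref{mod} remains in force.

\subsection{Slow or downward crossings}

Condition \eqref{sub} holds for all weights if the orders never coincide in $(a,b)$, or if $\delta$ has modulus of continuity $o(1/\log^2r)$. This covers H\"older continuous orders and the case $\alpha\equiv\beta$. There is no absolute value in \eqref{rate}, so \eqref{sub} also holds if $\delta$ is nonincreasing, however large $\Lambda$ is. The direction of the crossing therefore matters: reversing the sign of $\delta$ in the examples of Section~\ref{sec:ex} restores density.

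\subsection{Equal and unequal weights}

For fixed $m$, the constant \eqref{crit} is smallest when $\gamma_1=\gamma_2$, and then
$$
\lambda^*=4\pi\cot\frac{\pi m}{2}.
$$
It tends to infinity, uniformly in $m$, as $\gamma_1/\gamma_2$ tends to $0$ or $\infty$. Since $\lambda(c)\le\Lambda$, any given pair of orders satisfies \eqref{sub} once the weights are sufficiently unequal.

\subsection{Lagrangians of polynomial growth}
\label{sec:poly}

Here we do not assume \eqref{sub}. Let $x\in\W$ have compact support in $(a,b)$, and let $x_n=x*\eta_{e^{-n}}$. We show that $Ax_n\to Ax$ in $L^s(a,b)$ for every $s<\infty$.

Since $|\kappa_j|\le C/j$, estimate \eqref{growth} holds with some $\kappa\ge3$. Put $Z_n=\max_{1\le j\le n}F_j^*/j^{\kappa-3/2}$. Then \eqref{one} and \eqref{two} give $F_n\le Cn^{\kappa-2}(1+Z_{n-1})$, so $Z_n$ is bounded uniformly in $n$ and $c\in I$. By \eqref{four}, $\|Ax_n\|_\infty\le Cn^\kappa$. On the other hand, $\|x_n-x\|_1\le Ce^{-n}$ and $\|(x_n-x)'\|_1\le C$, so \eqref{march} gives
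$$
\|A(x_n-x)\|_1\le C\int_\R\min\{e^{-n},|h|\}\,\bar\nu(h)\,dh\le Ce^{-(1-m_2)n}.
$$
Interpolation proves the assertion.

Consequently, suppose that $L$ is continuous and grows at most polynomially in its last argument, locally uniformly in the others. Using a cut-off, we see that every $x\in\W$ that is $C^1$ near the endpoints is a uniform limit of curves $y_n\in C^1[a,b]$ with the same boundary values and with $\J(y_n,T)\to\J(x,T)$. Under \eqref{mod}, a gap caused by such a curve requires superpolynomial growth.


\section{Examples}
\label{sec:ex}

We now show that the strict inequality in \eqref{sub} cannot be relaxed. Let $[a,b]=[-1,1]$. Fix $\gamma\in(0,1]^2$, $m\in(0,1)$ and $\mu\in[0,1)$, and write $\lambda^*=\lambda^*(\gamma,m)$. The critical example corresponds to $\mu=0$. Put
$$
\Psi(s)=s^{2+\mu}\log^2s,\qquad \varphi(s)=\frac{\Psi'(s)}{s}\sim(2+\mu)s^\mu\log^2s\quad(s\to\infty).
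$$
Take $\alpha\equiv m$ and $\beta=m+\delta$, where $\delta(0)=0$ and, for small $t\ne0$,
\begin{equation}\label{orders}
\delta(t)=\frac{\lambda^*}{4}\,\sgn(t)\,\frac{\varphi(s)}{\Psi(s)}
=\frac{\lambda^*\sgn(t)}{4s^2}\Bigl(2+\mu+\frac{2}{\log s}\Bigr),\qquad s=\log\frac1{|t|}.
\end{equation}
This function is increasing and concave for small $t>0$. We continue it as an odd function that is smooth, concave and nondecreasing on $(0,\infty)$, constant on $[1,\infty)$, and satisfies $|\delta|<\min\{m,1-m\}$.

Oddness and concavity give $0\le\delta(t)-\delta(\tau)\le2\delta((t-\tau)/2)$ for $\tau<t$, with equality on the right if $\tau=-t$. Thus \eqref{mod} holds, the orders coincide only at $0$, and
$$
\lambda(0)=(1+\mu/2)\,\lambda^*.
$$
Also $|\delta'(t)|\le C/|t|$. We use the notation of Section~\ref{sec:FC} with $c=0$. Since $H_0=2\pi/\lambda^*$, for all large $n$ we have
\begin{equation}\label{kap}
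\kappa_n=\log\frac{\Psi(n+1)}{\Psi(n)}.
\end{equation}

We begin with the curve that cannot be approximated.

\begin{lemma}\label{lem:sing}
There is $x^\star\in\W$, compactly supported in $(-1,1)$ and smooth away from $0$, such that $|\partial_t^jx^\star(t)|\le C|t|^{m/2-j}$ for $j=1,2$, and
$$
\av{A_0x^\star}{B_n}\ge n^\mu\log^2n\quad\text{for all large }n.
$$
\end{lemma}

\begin{proof}
Let $f_0$ be supported in $(-\frac14,\frac14)$, smooth away from $0$, and equal to $\sgn(t)\varphi(\log(1/|t|))$ near $0$. The function
$$
G(y)=\frac{\gamma_1y_+^{m-1}+\gamma_2y_-^{m-1}}{\Gamma(m)(\gamma_1^2+2\gamma_1\gamma_2\cos\pi m+\gamma_2^2)}
$$
has Fourier transform $1/\sigma_0$. Put $G_0=\chi(8\,\cdot)G$ and $x^\star=G_0*f_0$. The function $G-G_0$ is smooth and its derivatives of positive order are integrable. So $1-\sigma_0\hat G_0$ is bounded and rapidly decreasing. It follows that
$$
f:=A_0x^\star=f_0+f_1,
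$$
where $f_1$ is smooth and bounded with all its derivatives.

Let us check that $x^\star\in W^{1,1}$, as this computation requires. The function $x^\star$ is continuous, since $G_0\in L^s$ for some $s>1$ and $f_0\in L^s$ for every $s<\infty$. We have $|f_0^{(j)}(\tau)|\le C_j|\tau|^{-m/2-j}$. Given $t\ne0$, split $f_0$ with $\zeta(\tau)=\chi(4(\tau-t)/|t|)$. Differentiate $\zeta f_0$ in the first convolution and $G_0$ in the second. For $j\ge1$ this gives
$$
|\partial_t^jx^\star(t)|\le C_j|t|^{m/2-j}+C_j\int_{|\tau-t|\ge|t|/4}|t-\tau|^{m-1-j}|\tau|^{-m/2}d\tau\le C_j|t|^{m/2-j}.
$$
Hence $x^\star\in W^{1,1}$, and $Ax^\star$ is continuous away from $0$. Moreover $F_n\sim\varphi(n)$, which gives the stated lower bound and $F_n^*\le C\varphi(n)$.

It remains to show that $Ax^\star$ has a limit at $0$. Let $n$ be large and $t\in U_n$, so that $n<s\le n+1$ in \eqref{orders}. We have $Y_n=4\Psi(n)/\lambda^*+O(1)$, and therefore
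$$
\delta(t)Y_n=f_0(t)\frac{\Psi(n)}{\Psi(s)}+O(n^{-2})=f_0(t)+O(\varphi(n)/n).
$$
By \eqref{err} and Lemma~\ref{lem:high}(ii), $E_n(t)+R_n(t)=O(\varphi(n)/n)$. To estimate $V_n(t)$, write
$$
1_{B_{n-1}}f=\zeta f+(1_{B_{n-1}}-\zeta)f .
$$
The derivatives of $\zeta f$ of order $j\le2$ are $O(\varphi(n)|t|^{-j})$, so its Fourier transform has $L^1$ norm $O(\varphi(n))$. The second summand has $L^1$ norm $O(e^{-n}\varphi(n))$ and vanishes within distance $e^{-n-3}$ of $t$. The bounds for $Q_t$ and $K_t$ in Theorem~\ref{thm:freeze} now give $V_n(t)=O(\varphi(n)/n)$. By \eqref{freeze},
$$
Ax^\star(t)=f_1(t)+O(\varphi(n)/n).
$$
Since $\mu<1$, this tends to $f_1(0)$ as $t\to0$.
\end{proof}

The value $Ax^\star(0)$ is understood by continuity, as in the definition of $\W$.

Smooth curves obey a better estimate. To prove it without a bound on their first derivative, we mollify with a radius that vanishes at the crossing. Put
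$$
r(t)=\frac{t^M}{2M(1+t^M)},\qquad \tilde u(t)=\int_\R\eta(z)\,u\bigl(t+zr(t)\bigr)\,dz .
$$
Since $|r'|\le1/2$, we have $r(t)\le|t|/2$ and $\|\tilde u\|_1\le2\|u\|_1$. If $u\in C_c^1(-1,1)$, then $\tilde u\in C_c^1(-2,2)$. For $t\ne0$, the formula $\tilde u(t)=(u*\eta_{r(t)})(t)$ gives
\begin{equation}\label{crude}
|\tilde u(t)|\le Cr(t)^{-1}\|u\|_1,\qquad |\tilde u'(t)|\le Cr(t)^{-2}\|u\|_1 .
\end{equation}

\begin{lemma}\label{lem:comm}
If $u\in C_c^1(-1,1)$ and $0<|t|\le1/2$, then
$$
\bigl|A\tilde u(t)-\bigl((Au)*\eta_{r(t)}\bigr)(t)\bigr|\le C\|u\|_p .
$$
\end{lemma}

\begin{proof}
Fix $t$, and put $\epsilon=r(t)$ and $u_\epsilon=u*\eta_\epsilon$. Note that $\epsilon^\theta\le|t|$, because $M\theta\ge1$. By \eqref{march},
$$
A_tu_\epsilon(t)-((Au)*\eta_\epsilon)(t)=\int_\R\int_\R\bigl(\omega_h(\tau)-\omega_h(\tau-h)\bigr)u(\tau)\,d\tau\,dh,
$$
where $\omega_h(\tau)=\eta_\epsilon(t-\tau)(\nu_t(h)-\nu_\tau(h))$. The orders lie in a compact subset of $(m_1,m_2)$, so $|\partial_\tau\nu_\tau(h)|\le C\bar\nu(h)/|\tau|$. Hence
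$$
\|\omega_h\|_q+\epsilon\|\omega_h'\|_q\le C\epsilon^{1/q}\bar\nu(h)/|t|.
$$
The double integral is therefore bounded by
$$
C\|u\|_p\frac{\epsilon^{1/q}}{|t|}\int_\R\min\{1,|h|/\epsilon\}\,\bar\nu(h)\,dh\le C\|u\|_p\frac{\epsilon^\theta}{|t|}\le C\|u\|_p .
$$

It remains to estimate $A_tv(t)$ for $v=\tilde u-u_\epsilon$. As $v(t)=0$, it equals $-\int v(\tau)\nu_t(\tau-t)\,d\tau$. For $|\tau-t|\le2\epsilon$,
$$
|v(\tau)|\le\|\eta_{r(\tau)}-\eta_\epsilon\|_q\|u\|_p\le C\epsilon^{1/q-1}\frac{|\tau-t|}{|t|}\|u\|_p .
$$
So this range contributes at most $C\|u\|_p\epsilon^\theta/|t|$, even with absolute values inside the integral. We are left with $\int v\psi\,d\tau$, where $\psi(\tau)=\nu_t(\tau-t)\bigl(1-\chi((\tau-t)/\epsilon)\bigr)$.

Let $X_{z,s}(\tau)=\tau+z\epsilon+sz(r(\tau)-\epsilon)$ for $|z|\le1$ and $0\le s\le1$. Then $X_{z,s}'\ge1/2$, and
$$
v(\tau)=\int_\R\eta(z)\int_0^1\frac{z(r(\tau)-\epsilon)}{1+szr'(\tau)}\,\frac{d}{d\tau}u(X_{z,s}(\tau))\,ds\,dz .
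$$
Integration by parts in $\tau$ gives
$$
\Bigl|\int_\R v\psi\,d\tau\Bigr|\le C\|u\|_p\,\sup_{z,s}\Bigl\|\Bigl(\frac{(r-\epsilon)\psi}{1+szr'}\Bigr)'\Bigr\|_q .
$$
Write $h=\tau-t$. The derivative on the right vanishes for $|h|\le\epsilon$. For $\epsilon\le|h|\le1$, we have $|r(\tau)-\epsilon|/|h|+|r'(\tau)|\le C(|t|+|h|)^{M-1}$, so the derivative is at most $C(|t|+|h|)^{M-1}|h|^{-1-m_2}$. For $|h|\ge1$ it is at most $C|h|^{-1-m_1}$, since $r,r',r''$ are bounded. Its $L^q$ norm is thus at most
$$
C|t|^{M-1}\epsilon^{\theta-1}+C\le C\epsilon^\theta/|t|+C\le C. \qedhere
$$
\end{proof}

\begin{lemma}\label{lem:apriori}
Let $u\in C_c^1(-1,1)$ and $\|u\|_p\le\Theta$. Suppose that, for every interval $E\subset(-1,1)$ of length $e^{-s}$ with $s\ge2$,
\begin{equation}\label{means}
\frac1{|E|}\int_E|Au|\,dt\le\Theta s^\mu\sqrt{\log s}.
\end{equation}
Then $\av{A_0\tilde u}{B_n}\le C\Theta\,n^\mu\log^{3/2}n$ for all $n\ge2$, with $C$ independent of $u$.
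\end{lemma}

\begin{proof}
Apply Section~\ref{sec:FC} to $x=\tilde u$, and put $v_n=n^\mu\log^{3/2}n$. Since $\tilde u$ is $C^1$, the function $f=A_0\tilde u$ is bounded. We use this only through the two qualitative facts
\begin{equation}\label{qual}
Z:=\sup_{n\ge2}F_n^*/v_n<\infty,\qquad Y_n/\Psi(n)\to0.
\end{equation}
By Lemma~\ref{lem:comm} and \eqref{means}, $|A\tilde u|\le C\Theta n^\mu\sqrt{\log n}$ on $U_n$. By \eqref{crude} and Lemma~\ref{lem:high}(ii), $|R_n|\le C\Theta e^{-n}$ there. Theorem~\ref{thm:freeze} gives
\begin{equation}\label{ann}
\av{f-\delta Y_n}{U_n}\le C\Theta n^\mu\sqrt{\log n}+CZv_n/n .
\end{equation}

Let $n_1\ge3$ be such that \eqref{kap} holds for $n\ge n_1$. Since $\sum\kappa_j^2<\infty$, the product $\Pi_n=\prod_{j=n_1}^{n-1}(1+\kappa_j)$ is comparable to $\Psi(n)$. Divide \eqref{rec}, with $z=0$, by $\Pi_{n+1}$, and sum from $n$ to infinity. By \eqref{qual} there is no term at infinity. Using \eqref{ann}, we get, for $n\ge n_1$,
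$$
|Y_n|\le C\Psi(n)\sum_{j\ge n}\Bigl(\frac{\Theta}{j\log^{3/2}j}+\frac{Z}{j^2\log^{1/2}j}\Bigr)\le Cn^2v_n\Bigl(\Theta+\frac Zn\Bigr).
$$
With \eqref{ann}, this gives $\av{f}{U_n}\le Cv_n(\Theta+Z/n)$. Since $F_n^q\le\sum_{j\ge n}e^{n-j}\av{f}{U_j}^q$, we conclude that
$$
F_n\le Cv_n(\Theta+Z/n),\qquad n\ge n_1 .
$$

Fix $n_0\ge n_1$. Outside $B_{n_0}$, formulas \eqref{march} and \eqref{crude} give $|f(t)|\le C(n_0)\Theta(1+|t|)^{-1-m}$. Hence $F_j\le C(n_0)\Theta+F_{n_0}$ for $0\le j<n_0$. Altogether,
$$
Z\le C(n_0)\Theta+C\,\frac{v_{n_0}}{n_0}\,Z,
$$
where the last $C$ does not depend on $n_0$. As $\mu<1$, we can choose $n_0$, independently of $u$, so that the last term is at most $Z/2$. Thus $Z\le C\Theta$.
\end{proof}

Lemmas~\ref{lem:sing} and~\ref{lem:apriori} differ by a factor $\sqrt{\log n}$, and this produces the gap. Let
$$
\Phi(v)=\exp\bigl(e^{v^2}\bigr)-e .
$$
If $\mu\ge1/2$, one may take $\Phi(v)=e^{v^2}-1$ instead. Both functions are even, analytic and uniformly convex, and $|v|^p\le C\Phi(v)$.

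\begin{theorem}\label{thm:gap}
Let $\gamma\in(0,1]^2$, $m\in(0,1)$ and $\mu\in[0,1)$, and let the orders be given by \eqref{orders}. They satisfy \eqref{mod} and coincide only at $0$, where $\lambda(0)=(1+\mu/2)\lambda^*(\gamma,m)$. The curve $x^\star\in\W$ of Lemma~\ref{lem:sing} has the following properties.

\textup{(i)} If $y_k\in\Hs$, $y_k\to x^\star$ in $L^p(-1,1)$, and the values $y_k(\pm1)$ are bounded, then
$$
\int_{-T_0}^{T_0}\Phi\bigl(\epsilon\,Ay_k(t)\bigr)\,dt\to\infty\qquad\text{for all }\epsilon>0\text{ and }T_0\in(0,1].
$$
In particular, $\Hs$ is not dense in $\W$.

\textup{(ii)} There are polynomials $P_1,P_2$ such that the functional \eqref{J} with
$$
L(t,x,v)=\Phi\bigl(x-P_1(t)\bigr)+\Phi\bigl(v-P_2(t)\bigr),\qquad \phi(T,x)=x^2,
$$
has a Lavrentiev gap for the terminal time $T=1$ and the initial condition $x(-1)=0$:
$$
\J(x^\star,1)<\inf\{\J(y,1):\ y\in\Hs,\ y(-1)=0\}.
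$$

\textup{(iii)} There are $y,z\in L^1(-1,1)$ with $A^*y=z$ for which \eqref{ibp} fails at $u=x^\star$.
\end{theorem}

\begin{proof}
(i) Suppose that the integrals are bounded along a subsequence, which we relabel. Take $\zeta\in C_c^\infty(-T_0,T_0)$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$. Put $u_k=\zeta y_k\in C_c^1(-1,1)$ and $u=\zeta x^\star$. By \eqref{prod}, $|Au_k|\le\zeta|Ay_k|+C$, where constants may now depend on the sequence but not on $k$. For an interval $E\subset(-1,1)$ of length $e^{-s}$, Jensen's inequality gives
$$
\Phi\Bigl(\frac{\epsilon}{|E|}\int_E\zeta|Ay_k|\,dt\Bigr)\le Ce^s .
$$
So the $u_k$ satisfy the hypotheses of Lemma~\ref{lem:apriori} with a common $\Theta$. We have $\tilde u_k\to\tilde u$ in $L^1$, and hence $A_0\tilde u_k\to A_0\tilde u$ as tempered distributions. By lower semicontinuity of the $L^q$ norm,
$$
\av{A_0\tilde u}{B_n}\le Cn^\mu\log^{3/2}n,\qquad n\ge2 .
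$$
The function $\tilde u-x^\star$ is Lipschitz with compact support. Indeed, $u-x^\star$ is smooth, $\tilde u-u$ is continuous, and the derivative bounds of Lemma~\ref{lem:sing} give
$$
|(\tilde u-u)'(t)|\le Cr(t)|t|^{-2}+C|r'(t)||t|^{-1}\le C\qquad(t\ne0).
$$
So $A_0(\tilde u-x^\star)$ is bounded, and $\av{A_0x^\star}{B_n}\le Cn^\mu\log^{3/2}n$. This contradicts Lemma~\ref{lem:sing}.

(ii) Choose polynomials $P_{1,k}\to x^\star$ and $P_{2,k}\to Ax^\star$ uniformly on $[-1,1]$, and let $\J_k$ be the corresponding functionals. Since $x^\star(\pm1)=0$, the curve $x^\star$ is admissible and $\J_k(x^\star,1)\to0$. If the stated inequality failed for every $k$, there would be $y_k\in\Hs$ with $y_k(-1)=0$ and $\J_k(y_k,1)\to0$. Then $y_k\to x^\star$ in $L^p$ and $y_k(1)\to0$. By convexity,
$$
2\int_{-1}^1\Phi(Ay_k/2)\,dt\le\J_k(y_k,1)+\int_{-1}^1\Phi(P_{2,k})\,dt\le C,
$$
which contradicts (i).

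(iii) Let $E_\Phi$ be the closure of $L^\infty(-1,1)$ in the Luxemburg norm $\inf\{s>0:\int\Phi(v/s)\,dt\le1\}$. Every bounded linear functional on $E_\Phi$ is given by integration against a function in the complementary Orlicz space, which is contained in $L^1(-1,1)$ \cite[\S14]{KR}. By (i), the pair $(x^\star,Ax^\star)$ is not in the closure of the subspace $\{(u,Au):u\in C_c^\infty(-1,1)\}$ of $L^p\times E_\Phi$. The Hahn--Banach theorem gives a functional $(u,v)\mapsto\int(yv-zu)\,dt$ that vanishes on this subspace but not at $(x^\star,Ax^\star)$.
\end{proof}

Taking $\mu=0$, we see that Theorem~\ref{thm:dense} and both parts of Corollary~\ref{cor} become false if equality is allowed in \eqref{sub} at a single point. This is so for all positive weights and every common value of the orders.

The problem in (ii) meets the smoothness assumptions that \cite{TAT} places on $L$ and $\phi$, and it is uniformly convex. Yet no admissible curve $y\in C^1[-1,1]$ is stationary for it. Otherwise, since $\partial_2L$ and $\partial_3L$ are bounded along $y$, estimate \eqref{young} and the density of $C^1$ in $W^{1,1}$ would make the first variation vanish in the direction $x^\star-y$. Convexity would then give $\J(y,1)\le\J(x^\star,1)$.

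The gap between the global infima has been proved for the fixed terminal time $T=b$. When the terminal time is free, part (i) gives a local statement for the same functional: if $y_k\in\Hs$ converges uniformly to $x^\star$ and $T_k\to T\in(0,1]$, then $\J(y_k,T_k)\to\infty$, although $\J(x^\star,T)$ is finite.


\end{document}
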